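# On the exact line search method for algebraic Riccati equations in the critical case

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guo and Laub proved that Newton's method with the exact line search of Benner and Byers converges for a stabilizable continuous algebraic Riccati equation with positive semidefinite quadratic coefficient, provided that a stabilizing solution exists and the step sizes stay away from zero. We replace these two provisos by the existence of a symmetric solution, and show that the method converges to the maximal solution from every stabilizing initial matrix. The speed is governed by the size $p$ of the largest Jordan block of the limiting closed-loop matrix on the imaginary axis. Convergence is at least linear if $p=1$, and faster than every power of $1/k$ if $p=2$. If $p\ge3$, every run is sublinear: after $k$ steps the error has exact order $k^{-1/(p-2)}$ and the residual has exact order $k^{-p/(p-2)}$.

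**Key words.** algebraic Riccati equation, Newton's method, exact line search, maximal solution, critical case, sublinear convergence

**AMS subject classifications.** 15A24, 65F45, 93B40

## 1. Introduction

This paper concerns the continuous algebraic Riccati equation (CARE)

$$\mathcal R(X)=XDX-XA-A^TX-C=0 \tag{1.1}$$

with real $n\times n$ coefficients, of which $D$ and $C$ are symmetric. A matrix is *stable* if its spectrum lies in the open left half-plane. A real symmetric matrix $X$ is *stabilizing* if $A-DX$ is stable. Such a matrix exists exactly when $(A,D)$ is stabilizable (see [9]). Inequalities between Hermitian matrices refer to the semidefinite order. Our standing assumption is

**(A)** $D\ge0$, the pair $(A,D)$ is stabilizable, and (1.1) has a real symmetric solution.

Benner and Byers [1] combined Newton's method for (1.1) with a minimization of the Frobenius norm of the residual.

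**Algorithm 1.1** (exact line search method [1]).

1. *Take a stabilizing matrix $X_0$.*
2. *For $k=0,1,\dots$, stop if $\mathcal R(X_k)=0$. Otherwise:*
   - *determine $N_k$ from $(A-DX_k)^TN_k+N_k(A-DX_k)=\mathcal R(X_k)$;*
   - *let $t_k$ be any minimizer of $f_k(t)=\|\mathcal R(X_k+tN_k)\|_F^2$ over $[0,2]$;*
   - *set $X_{k+1}=X_k+t_kN_k$.*

Newton's method itself takes $t_k=1$. Its convergence requires nothing beyond (A).

**Theorem 1.2** (see [8], [9]). *Under* (A)*, equation* (1.1) *has a maximal symmetric solution $X_+$, and the spectrum of $A_+=A-DX_+$ lies in the closed left half-plane. Newton's method converges to $X_+$ from every stabilizing $X_0$.*

The known result for Algorithm 1.1 asks for more. It was proved in [1] for controllable pairs, and by Guo and Laub [6] in the following form.

**Theorem 1.3** (see [1], [6]). *Suppose that* (A) *holds, that $A_+$ is stable, and that $t_k\ge t_L>0$ for all $k$. Then the iterates of Algorithm* 1.1 *converge quadratically to $X_+$.*

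A lower bound on the step sizes is also assumed in later work on inexact variants; see [2, Theorem 6].

Our main concern is the *critical case*, in which $A_+$ has eigenvalues on the imaginary axis. Let $p$ be the size of the largest Jordan block belonging to such an eigenvalue, with $p=0$ if $A_+$ is stable. For $p=1$, Guo and Lancaster [5] showed that Newton's method converges quadratically or linearly with ratio $1/2$, and that a doubled step can greatly improve the linear case. Since Algorithm 1.1 admits step sizes up to $2$, one might expect it to do well on critical equations. We know of no published convergence theorem for it in that setting.

We prove that, under (A) alone, Algorithm 1.1 never breaks down and converges to $X_+$ from every stabilizing $X_0$, with an explicit $O(1/k)$ bound on the residual (Theorem 2.4). Our main result, Theorem 5.5, describes the rate under the same hypotheses:

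| $p$ | convergence of $X_k$ to $X_+$ |
|---|---|
| $0$ | at least quadratic |
| $1$ | at least linear, and in general no faster |
| $2$ | faster than every power of $1/k$ |
| $\ge3$ | of exact order $k^{-1/(p-2)}$ |

The last line holds for every such equation and every stabilizing $X_0$. In that case $t_k\to0$, so the step size hypothesis of Theorem 1.3 always fails. For $p=2$ we do not determine whether the convergence is always linear.

The proof rests on one observation. Each step multiplies the residual norm by at most $1-t_k/2$, while it multiplies the norm of a certain return difference by at least $1-t_k/2$ at every frequency.

We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\langle\cdot,\cdot\rangle$ for the Frobenius inner product. The letter $c$ denotes positive constants that may change from line to line. They may depend on the equation and on the sequence $\{X_k\}$, but not on $k$ or on the frequency $\omega$. We write $a\lesssim b$ for $a\le cb$, and $a\asymp b$ for $a\lesssim b\lesssim a$.

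## 2. Removing the extra hypotheses

Put $B=D^{1/2}$, $A_k=A-DX_k$, and $\mathcal L_k(S)=-A_k^TS-SA_k$. If $A_k$ is stable, then $\mathcal L_k^{-1}$ exists and preserves positive semidefiniteness. Define

$$Y_k=X_k-X_+,\qquad Z_k=Y_k+N_k,\qquad R_k=\mathcal R(X_k),\qquad V_k=N_kDN_k,$$

and let $r_k=\|R_k\|_F$, $v_k=\|V_k\|_F$. Expanding $\mathcal R$ and using $\mathcal L_k(N_k)=-R_k$, we obtain

$$\mathcal R(X_k+tN_k)=(1-t)R_k+t^2V_k, \tag{2.1}$$

$$R_k=Y_kDY_k-Y_kA_+-A_+^TY_k=\mathcal L_k(Y_k)-Y_kDY_k,\qquad \mathcal L_k(Z_k)=Y_kDY_k. \tag{2.2}$$

Formula (2.1) is from [1], as are the signs of $f_k'(0)$ and $f_k'(2)$ used next.

**Lemma 2.1.** *If $A_k$ is stable and $R_k\ne0$, then $t_k>0$ and*

$$r_{k+1}^2=(1-t_k/2)^2r_k^2-\|t_k^2V_k-\tfrac12t_kR_k\|_F^2. \tag{2.3}$$

*Moreover,*

$$t_k^2v_k\le2r_k,\qquad\text{and}\qquad t_kv_k\ge r_k/5\ \text{ if }t_k\le1/2. \tag{2.4}$$

*Proof.* By (2.1),
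$$f_k'(t)=2\langle(1-t)R_k+t^2V_k,\;2tV_k-R_k\rangle .$$
Thus $f_k'(0)<0$ and $f_k'(2)=2f_k(2)\ge0$. It follows that $t_k>0$ and $f_k'(t_k)=0$, even if $t_k=2$. Hence $R_{k+1}$ is orthogonal to $E=t_k^2V_k-\frac12t_kR_k$. Since $R_{k+1}-E=(1-t_k/2)R_k$, we get (2.3).

Next, $t_k^2v_k\le r_{k+1}+|1-t_k|r_k\le2r_k$. Finally, $f_k'(t_k)=0$ reads
$$(1-t_k)r_k^2=(2t_k-3t_k^2)\langle R_k,V_k\rangle+2t_k^3v_k^2 .$$
If $t_k\le1/2$, then $s=t_kv_k/r_k$ satisfies $1/2\le2s+s^2$, so $s\ge1/5$. □

The following fact is standard (see [9]). We include a short proof.

**Lemma 2.2.** *If $X$ is a symmetric solution of* (1.1) *and the spectrum of $A-DX$ lies in the closed left half-plane, then $X=X_+$.*

*Proof.* The matrix $H=\begin{pmatrix}A&-D\\-C&-A^T\end{pmatrix}$ is similar to a block triangular matrix with diagonal blocks $A-DX$ and $-(A-DX)^T$. Therefore $-2\operatorname{tr}(A-DX)$ is the sum of $|\operatorname{Re}\lambda|$ over the eigenvalues of $H$. The same is true for $X_+$. So $Y=X-X_+\le0$ satisfies $\operatorname{tr}(DY)=0$, whence $DY=0$. Then $A_0^TY+YA_0=A_+^TY+YA_+=YDY=0$, and $Y=0$ because $A_0$ is stable. □

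When $A_+$ is stable, the preservation of stability in the next lemma is due to [1]. The monotonicity of $Z_k$ is the damped form of Kleinman's argument [8], and appears for the linear quadratic regulator in [3, Section 6.1].

**Lemma 2.3.** *Let $A_k$ be stable and $R_k\neq0$. If $t_k=2$, then $X_{k+1}=X_+$. If $t_k<2$, then $A_{k+1}$ is stable, $Z_k\ge Z_{k+1}\ge0$, and*

$$\mathcal L_{k+1}(Z_k-Z_{k+1})=t_k(2-t_k)V_k,\qquad N_{k+1}=(1-t_k)N_k-(Z_k-Z_{k+1}). \tag{2.5}$$

*Proof.* By (2.2), $Z_k\ge0$. With $A(t)=A_k-tDN_k$ and $Y(t)=Y_k+tN_k$, (2.2) also gives
$$-A(t)^TZ_k-Z_kA(t)=Y(t)DY(t)+t(2-t)V_k. \tag{2.6}$$
Suppose that $0<t<2$ and $A(t)x=\lambda x$ with $\operatorname{Re}\lambda\ge0$. Evaluating the quadratic forms in (2.6) at $x$ gives $DN_kx=0$. Then $A_kx=\lambda x$, so $x=0$. Thus $A(t)$ is stable for $0<t<2$, and the spectrum of $A(2)$ lies in the closed left half-plane.

If $t_k=2$, then $R_{k+1}=0$ by (2.3), and Lemma 2.2 applies. If $t_k<2$, subtracting $\mathcal L_{k+1}(Z_{k+1})=Y_{k+1}DY_{k+1}$ from (2.6) gives the first identity in (2.5), and hence $Z_k\ge Z_{k+1}\ge 0$. The second identity follows from $N_{k+1}=Z_{k+1}-Y_k-t_kN_k$. □

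**Theorem 2.4.** *Assume* (A)*, and let $X_0$ be stabilizing. Then Algorithm* 1.1 *either stops at $X_+$ or generates an infinite sequence of stabilizing matrices converging to $X_+$. Every iterate with $k\ge1$ satisfies*
$$\|\mathcal R(X_k)\|_F\le\frac{\max\{4\|\mathcal R(X_0)\|_F,\,10M\}}{k},\qquad M=\|D\|\big(\|N_0\|_F+\operatorname{tr}(X_0+N_0-X_+)\big)^2.$$

*Proof.* By Lemmas 2.2 and 2.3, the algorithm is well defined and can stop only at $X_+$. From (2.5),
$$\|N_{k+1}\|_F\le\|N_k\|_F+\operatorname{tr}(Z_k-Z_{k+1}).$$
Hence $\|N_k\|_F\le\|N_0\|_F+\operatorname{tr}Z_0$ and $v_k\le M$. As long as $r_{k+1}>0$, Lemma 2.1 yields
$$\frac1{r_{k+1}}\ge\frac1{r_k}+\frac{t_k}{2r_k}\ge\frac1{r_k}+\frac1{\max\{4r_0,10M\}},$$
which proves the estimate. The sequence $Y_k=Z_k-N_k$ is bounded, and every limit point of $\{X_k\}$ equals $X_+$ by Lemma 2.2. □

Until Theorem 5.5 we assume that the sequence is infinite. Then $r_k>0$ and $0<t_k<2$ for all $k$.

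**Lemma 2.5.** *Uniformly in $k$ and in the symmetric matrix $S$, we have $\|S\|\lesssim\|\mathcal L_k(S)\|+\|BS\|$. If $S\ge0$, then $\|S\|\lesssim\|\mathcal L_k(S)\|+\operatorname{tr}(DS)$.*

*Proof.* We have $\mathcal L_0(S)=\mathcal L_k(S)+(X_0-X_k)DS+SD(X_0-X_k)$, where $\mathcal L_0$ is invertible and $\{X_k\}$ is bounded. This gives the first estimate. The second follows from $\|BS\|^2\le\|S\|\operatorname{tr}(DS)$. □

## 3. Passing to the frequency domain

From here until Theorem 5.5, let $p\ge1$. Let $\Omega$ be the set of real $\omega_0$ for which $i\omega_0$ is an eigenvalue of $A_+$, and let $d=d(\omega)$ be the distance from $\omega$ to $\Omega$. For real $\omega\notin\Omega$, define

$$W=(i\omega I-A_+)^{-1}B,\qquad W_k=(i\omega I-A_k)^{-1}B,$$
$$F_k=I+BY_kW,\qquad \Pi_k=F_k^*F_k,\qquad G_k=BN_kW_k .$$

From $(i\omega I-A_k)W=BF_k$ we obtain

$$W=W_kF_k,\qquad F_k^{-1}=I-BY_kW_k,\qquad F_{k+1}=(I+t_kG_k)F_k. \tag{3.1}$$

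In particular, $W_{k+1}=W_k(I+t_kG_k)^{-1}$. Equation (2.2) and $\mathcal L_k(N_k)=-R_k$ give

$$\Pi_k=I+W^*R_kW,\qquad G_k+G_k^*=-W_k^*R_kW_k=(F_kF_k^*)^{-1}-I. \tag{3.2}$$

The first of these is a form of Kalman's return difference identity [7].

For symmetric $S$ we have $S=\int_0^\infty e^{sA_k^T}\mathcal L_k(S)e^{sA_k}\,ds$. By Parseval's formula,
$$2\pi\operatorname{tr}(DS)=\int\operatorname{tr}(W_k^*\mathcal L_k(S)W_k),$$
where an integral without limits is taken over $\omega\in\mathbb R$. Put
$$\zeta_k=\operatorname{tr}(DZ_k),\qquad \nu_k=-\operatorname{tr}(DN_k).$$
Then (2.2), (2.5), (3.1) and (3.2) yield

$$2\pi\zeta_k=\int\|I-F_k^{-1}\|_F^2,\qquad 2\pi\nu_k=\int\operatorname{tr}(I-\Pi_k^{-1}), \tag{3.3}$$

$$2\pi(\zeta_k-\zeta_{k+1})=t_k(2-t_k)\int\|G_k(I+t_kG_k)^{-1}\|_F^2. \tag{3.4}$$

For $\omega_0\in\Omega$, let $P$ be the spectral projection of $A_+$ at $i\omega_0$, and let $J=(A_+-i\omega_0I)P$. We suppress their dependence on $\omega_0$. Then $J^p=0$ and

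$$W=\sum_{\omega_0\in\Omega}\sum_{j=1}^p\frac{J^{j-1}PB}{(i\omega-i\omega_0)^j}+O\Big(\frac1{1+|\omega|}\Big),\qquad \|W\|\lesssim d^{-p}+d^{-1}. \tag{3.5}$$

A nonzero row vector $z^*J^{p-1}P$ is a left eigenvector of $A_+$ for $i\omega_0$. It cannot annihilate $B$, since it would then be a left eigenvector of the stable matrix $A_0$ for $i\omega_0$. Therefore

$$\operatorname{Im}(J^{p-1}PB)=\operatorname{Im}(J^{p-1}P). \tag{3.6}$$

Finally, set
$$\rho_k=\prod_{j<k}(1-t_j/2),\qquad \mu_k=\text{Lebesgue measure of }\{\omega:\|F_k\|\ge2\}.$$

**Lemma 3.1.** *We have $\Pi_{k+1}\ge(1-t_k/2)^2\Pi_k$, and*
$$\rho_k^2\lesssim r_k\le r_0\rho_k,\qquad \|W_k\|\lesssim1/\rho_k,\qquad \mu_k\gtrsim\rho_k^{1/p}.$$
*In particular, $\rho_k\to0$ and $\sum_k t_k=\infty$.*

*Proof.* By (3.2), $G_k+G_k^*\ge-I$. Hence $\|(I+t_kG_k)u\|\ge(1-t_k/2)\|u\|$ for all $u$. This gives the first assertion and $\|W_k\|\le\|W_0\|/\rho_k$, where $W_0$ is bounded in $\omega$. The bound $r_k\le r_0\rho_k$ follows from (2.3).

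Since $W=W_0F_0$, we have $\|F_k\|\ge\rho_k\|F_0\|\gtrsim\rho_k\|W\|$. By (3.5) and (3.6), $\|W\|\asymp|\omega-\omega_0|^{-p}$ near some $\omega_0\in\Omega$. Thus $\mu_k\gtrsim\rho_k^{1/p}$. Also $\rho_k^2\|W\|^2\lesssim\|\Pi_k\|\le1+r_k\|W\|^2$, and letting $\omega\to\omega_0$ gives $\rho_k^2\lesssim r_k$. The last assertion follows from $r_k\to0$. □

We shall distinguish two kinds of behavior:

$$p\le2\quad\text{and}\quad\|BY_kJ\|\lesssim r_k\ \text{ for every }\omega_0\in\Omega, \tag{3.7}$$

$$\mu_k/\sqrt{r_k}\to\infty. \tag{3.8}$$

**Lemma 3.2.** *If $p=1$, then* (3.7) *holds. If $p\ge3$, then* (3.8) *holds. If $p=2$, then at least one of them holds.*

*Proof.* For $p=1$ we have $J=0$. For $p\ge3$, use $\mu_k\gtrsim r_k^{1/p}$.

Let $p=2$ and suppose that (3.7) fails. By (3.6), the ratios $\|BY_jJB\|/r_j$ are unbounded for some $\omega_0$. Given $L>0$, choose $j$ for which this ratio exceeds $L$. By (3.5), $\|F_j\|\ge Lr_j(\omega-\omega_0)^{-2}$ on a punctured neighborhood of $\omega_0$. On the same neighborhood, for all $k\ge j$,
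$$\|F_k\|\ge\frac{\rho_k}{\rho_j}\|F_j\|\ge\frac{r_k}{r_j}\|F_j\|\ge\frac{Lr_k}{(\omega-\omega_0)^2}.$$
Hence $\mu_k\ge\sqrt{2Lr_k}$ for all large $k$. Since $L$ is arbitrary, (3.8) follows. □

## 4. Bounding the step sizes from below

The first kind of behavior leads to linear convergence.

**Lemma 4.1.** *If* (3.7) *holds, then $\|Y_k\|\lesssim\sqrt{r_k}$.*

*Proof.* We omit the index $k$. For $\omega_0\in\Omega$, (2.2) can be written as

$$R=YDY-Y(A_+-i\omega_0I)-(A_+-i\omega_0I)^*Y. \tag{4.1}$$

Multiplying on the right by $J$, and using $J^2=0$ and $A_0=A_+-DY_0$, we find
$$(A_0-i\omega_0I)^*YJ=(Y-Y_0)DYJ-RJ.$$
Thus $\|YJ\|\lesssim r$. By (4.1), $P^*YDYP=P^*RP+P^*YJ+J^*YP$, so $\|BYP\|\lesssim\sqrt r$.

Let $Q$ be the spectral projection of $A_+$ for the open left half-plane. The matrix $S=YQ$ satisfies $A_+^TS+SA_+=(YDY-R)Q$. The operator on the left is injective on matrices with $S=SQ$, because an eigenvalue of $A_+$ and one with negative real part cannot sum to zero. Hence $\|YQ\|\lesssim r+\|Y\|^2$.

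Adding these estimates gives $\|BY\|\lesssim\sqrt r+\|Y\|^2$. By Lemma 2.5 and (2.2), $\|Y\|\lesssim\sqrt r+\|Y\|^2$. The result follows because $Y_k\to0$. □

**Lemma 4.2.** *If* (3.7) *holds, then $\inf_kt_k>0$.*

*Proof.* We take $k$ large and omit it as an index where possible. By (3.5), (3.7) and Lemma 4.1,
$$\|F-I\|\lesssim r/d^2+\sqrt r/d.$$
So there is a constant $c_1$ such that $\|F-I\|\le1/2$ and $\|I-F^{-1}\|\lesssim\sqrt r/d$ whenever $d\ge c_1\sqrt r$.

We claim that $\|F^{-1}\|\lesssim1$ at the remaining frequencies. Let $\omega=\omega_0+\delta$ with $\omega_0\in\Omega$ and $0<|\delta|<c_1\sqrt r$. Fix a decomposition
$$\mathbb C^n=\operatorname{Im}J\oplus\mathcal U_2\oplus\mathcal U_3\oplus\ker P$$
whose first two summands span $\ker(A_+-i\omega_0I)$ and whose first three span $\operatorname{Im}P$. Then $J$ maps $\mathcal U_3$ bijectively onto $\operatorname{Im}J$.

For $u\in\mathbb C^n$, decompose $x=Wu$ accordingly as $x_1+x_2+x_3+x_4$. The components of the equation $(i\omega I-A_+)x=Bu$ show that
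$$\|i\delta x_1-Jx_3\|+|\delta|\,\|x_2\|+\|x_4\|\lesssim\|u\|.$$
Define $z\in\mathcal U_3$ by $Jz=i\delta x_1$. Then
$$x=x_1+x_2+z+e,\qquad \|z\|\lesssim|\delta|\,\|x\|,\qquad \|e\|\lesssim\min\{\|u\|,\|x\|\}.$$
We estimate the terms of $x^*Rx$ as follows.

- By (4.1), $(x_1+x_2)^*R(x_1+x_2)=\|BY(x_1+x_2)\|^2\ge0$.
- The term $x_2^*Rz$ and all terms containing $e$ are $O(r\|u\|\|x\|)$.
- The term $z^*Rz$ is $O(r^2\|x\|^2)$.
- By (4.1), $x_1^*Rz=x_1^*YDYz-i\delta x_1^*Yx_1$, where the last term is purely imaginary. Since $\|BYx_1\|\lesssim r\|x\|$ and $\|BYz\|\lesssim r\|x\|$, the real part is $O(r^2\|x\|^2)$.

Together with (3.2), these estimates give
$$\|u\|^2=\|Fu\|^2-x^*Rx\le\|Fu\|^2+c\,(r\|x\|\|u\|+r^2\|x\|^2).$$
By Lemma 3.1, $r\|x\|=r_k\|W_kF_ku\|\lesssim\|Fu\|$. Hence $\|u\|\lesssim\|Fu\|$, as claimed.

Now (3.3) gives $\zeta\lesssim\sqrt r$. By Lemma 2.5 and (2.2), $\|Z\|\lesssim\|Y\|^2+\zeta\lesssim\sqrt r$. Thus $\|N\|\lesssim\sqrt r$ and $v\lesssim r$, and (2.4) completes the proof. □

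## 5. Determining the rate of convergence

We turn to the second kind of behavior. The first task is to show that long steps eventually cease.

**Lemma 5.1.** *If* (3.8) *holds, then for all large $k$,*
$$\Pi_k\ge\tfrac12I,\qquad \nu_k\gtrsim\mu_k,\qquad \|N_k\|\asymp\nu_k,\qquad v_k\asymp\nu_k^2,\qquad t_k\lesssim\sqrt{r_k}/\mu_k .$$
*In particular, $t_k\to0$.*

*Proof.* By the Cauchy–Schwarz inequality, $\nu_k^2\le\operatorname{tr}D\,\operatorname{tr}V_k\lesssim v_k$. So (2.4) provides $\beta>0$ with

$$t_k|\nu_k|\le\beta\sqrt{r_k}\quad\text{for all }k. \tag{5.1}$$

At a frequency where $\|F_k\|\ge2$, there is a unit vector $u$ with $\|F_k^{-1}u\|\le1/2$. There $\|I-F_k^{-1}\|\ge1/2$. Also $\|G_ku\|\ge3/8$ by (3.2), so
$$\|G_k(I+t_kG_k)^{-1}\|\ge\frac{\|G_ku\|}{1+2\|G_ku\|}\ge\frac3{14}.$$
By (3.3), (3.4) and (2.5), there is therefore a constant $c_2>0$ with

$$\zeta_k\ge c_2\mu_k,\qquad \nu_{k+1}\ge(1-t_k)\nu_k+c_2t_k(2-t_k)\mu_k. \tag{5.2}$$

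Choose $k_0$ so that $c_2\mu_k>5\beta\sqrt{r_k}$ for $k\ge k_0$. We consider two cases.

Suppose first that $\nu_k>\beta\sqrt{r_k}$ for some $k\ge k_0$. Then $t_k<1$ by (5.1), and (5.2) gives $\nu_{k+1}>\beta\sqrt{r_k}\ge\beta\sqrt{r_{k+1}}$. By induction, all later step sizes are less than $1$.

Suppose instead that $\nu_k\le\beta\sqrt{r_k}$ for all $k\ge k_0$. Since $Y_j\to0$ and $\sqrt{r_{j+1}}\le(1-t_j/4)\sqrt{r_j}$, we have for these $k$
$$\zeta_k+\nu_k=\operatorname{tr}(DY_k)=\sum_{j\ge k}t_j\nu_j\le\beta\sum_{j\ge k}t_j\sqrt{r_j}\le4\beta\sqrt{r_k}.$$
Then $\nu_k<-\beta\sqrt{r_k}$ by (5.2), and again $t_k<1$ by (5.1).

Discarding finitely many iterates leaves a run of Algorithm 1.1 and changes $\rho_k$ only by a constant factor. We may thus assume that $t_k<1$ for all $k$. Put $\theta_k=\prod_{j<k}(1-t_j)$. By Lemma 3.1, (2.1) and (2.5),

$$\theta_k\le\rho_k^2\lesssim r_k,\qquad R_k\ge\theta_kR_0,\qquad N_k\le\theta_kN_0. \tag{5.3}$$

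Let $\lambda_k=\lambda_k(\omega)=\|\Pi_k-I\|$. From (3.2), (5.3) and $\Pi_0\ge0$,
$$\Pi_k-I\ge\theta_k(\Pi_0-I)\ge-\theta_k\min\{1,\lambda_0\}I.$$
Once $\theta_k\le1/2$, we have $\Pi_k\ge\frac12I$ and $I-\Pi_k^{-1}\ge-2\theta_k\min\{1,\lambda_0\}I$. The function $\min\{1,\lambda_0\}$ is integrable because $\lambda_0\le r_0\|W\|^2$. On a set of measure $\mu_k$, the matrix $I-\Pi_k^{-1}$ has an eigenvalue of at least $3/4$. Hence (3.3) gives
$$2\pi\nu_k\ge\tfrac34\mu_k-c\theta_k.$$
Since $\theta_k\lesssim r_k=o(\mu_k)$, we get $\nu_k\gtrsim\mu_k$ for large $k$. The bound on $t_k$ follows from (5.1).

Finally, Lemma 2.5 applied to $\theta_kN_0-N_k\ge0$ gives $\|N_k\|\lesssim r_k+\nu_k\lesssim\nu_k$. As $\nu_k^2\lesssim v_k\lesssim\|N_k\|^2$, the remaining assertions follow. □

Whenever (3.8) holds, we now discard further iterates so that $t_k\le1/(16n^2)$ and the conclusions of Lemma 5.1 hold for all $k\ge0$. The relations (5.3) remain valid in the new numbering.

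To bound $\nu_k$ from above we use a known fact about rational matrix functions.

**Lemma 5.2** (see [4]). *Let $G(s)=K(sI-E)^{-1}B$ with real $n\times n$ matrices and $E$ stable. Then*
$$\sup_\omega\|G(i\omega)\|\le2n\sup_\omega\|G(i\omega)+G(i\omega)^*\|.$$

This combines two results in [4]. The left side is at most twice the sum of the Hankel singular values of $G$, of which there are at most $n$. Each of them is at most $\sup_\omega\|G(i\omega)+\widetilde G(i\omega)\|$ for every proper rational $\widetilde G$ with all poles in the open right half-plane. One takes $\widetilde G(s)=G(-s)^T$.

**Lemma 5.3.** *If* (3.8) *holds, then $\nu_k\lesssim\rho_k^{1/p}\exp\big(c\sum_{j<k}t_j^2\big)$.*

*Proof.* Let $m_k=\int\min\{1,\lambda_k\}$, where again $\lambda_k=\|\Pi_k-I\|$. Since $\Pi_k\ge\frac12I$, (3.2) gives
$$\|G_k+G_k^*\|=\|I-\Pi_k^{-1}\|\le\min\{1,2\lambda_k\}.$$
Thus $\nu_k\lesssim m_k$ by (3.3), and $\|G_k\|\le2n$ by Lemma 5.2. Cauchy's theorem in the right half-plane gives $\int\operatorname{tr}G_k^2=0$, so
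$$\int\|G_k\|_F^2=\tfrac12\int\|G_k+G_k^*\|_F^2\le nm_k.$$

By (2.1), (3.1) and (3.2),
$$\Pi_{k+1}-I=(1-t_k)(\Pi_k-I)+t_k^2F_k^*G_k^*G_kF_k .$$
As $\|F_k\|^2\le1+\lambda_k$, it follows that
$$\lambda_{k+1}\le\gamma_k\lambda_k+t_k^2\|G_k\|^2,\qquad \gamma_k=1-t_k+4n^2t_k^2\in[\tfrac12,\,1-\tfrac12t_k].$$
Put $\Theta_k=\prod_{j<k}\gamma_j$ and $\alpha=1/(2p)$. Iterating the last inequality and integrating, we obtain

$$m_k\le\int\min\{1,\Theta_k\lambda_0\}+n\sum_{j<k}\frac{\Theta_k}{\Theta_{j+1}}\,t_j^2m_j. \tag{5.4}$$

Since $\lambda_0\lesssim d^{-2p}+d^{-2}$ by (3.5), the integral is at most $c_3\Theta_k^\alpha$ for a constant $c_3$.

We show by induction that $m_k\le2c_3\Theta_k^\alpha$. From $\gamma_j\le1-t_j/2$ we get $t_j\Theta_j^{-1/2}\le4(\Theta_{j+1}^{-1/2}-\Theta_j^{-1/2})$, and so
$$\sum_{j<k}t_j(\Theta_k/\Theta_j)^{1-\alpha}\le\sum_{j<k}t_j(\Theta_k/\Theta_j)^{1/2}\le4.$$
If the bound holds for $j<k$, the second term on the right of (5.4) is therefore at most
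$$16n\,(\sup_jt_j)\,c_3\Theta_k^\alpha\le c_3\Theta_k^\alpha.$$
This completes the induction. The lemma follows from $\gamma_j\le(1-t_j/2)^2(1+ct_j^2)$. □

The next lemma controls the term subtracted in (2.3).

**Lemma 5.4.** *Assume* (3.8)*, and put $a_k=t_k^2v_k/r_k$ and $\sigma_k=\sum_{j<k}a_j^2$. Then*
$$t_k\le5a_k,\qquad r_k\gtrsim\rho_ke^{-c\sigma_k},\qquad \sigma_k=o\big(\log(1/\rho_k)\big).$$
*If $p\ge3$, then $\{\sigma_k\}$ is bounded.*

*Proof.* By (2.4), $t_k/5\le a_k\le2$. Hence $s_k=\sum_{j<k}a_j\to\infty$. Let $h_k=\operatorname{tr}R_k/\theta_k$. Since $\operatorname{tr}V_k\ge v_k$, (2.1) gives
$$h_{k+1}\ge h_k+a_kr_k/\theta_k.$$
As $r_k\gtrsim\theta_k$, we have $h_k\to\infty$. As $r_k/\theta_k\ge h_k/\sqrt n$, we also have $h_{k+1}\ge(1+a_k/\sqrt n)h_k$. Consequently,

$$\theta_k/r_k\lesssim e^{-cs_k},\qquad s_k\lesssim1+\log(1/\rho_k). \tag{5.5}$$

The second estimate follows from the first because $r_k\le r_0$ and $\theta_k\ge\rho_k^3$.

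By (5.3), $\langle R_k,V_k\rangle\ge-\theta_kr_0v_k$. Expanding $r_{k+1}^2\le r_k^2$ by means of (2.1), we find $a_k^2\le2t_k+2r_0a_k\theta_k/r_k$. Therefore

$$a_k\lesssim\sqrt{t_k}+e^{-cs_k}. \tag{5.6}$$

Thus $a_k\to0$, and $\sigma_k=o(s_k)=o(\log(1/\rho_k))$.

Since $\|t_k^2V_k-\frac12t_kR_k\|_F\le\frac72a_kr_k$, (2.3) gives
$$r_{k+1}^2\ge(1-t_k/2)^2(1-ca_k^2)\,r_k^2.$$
Multiplying these inequalities from a sufficiently large index onward proves the lower bound on $r_k$.

If $p\ge3$, Lemmas 3.1 and 5.1 and (5.5) give $t_k\lesssim\rho_k^{1/2-1/p}\lesssim e^{-cs_k}$. Then $a_k\lesssim e^{-cs_k}$ by (5.6). As $s_{k+1}-s_k=a_k\le2$,
$$\sum_ka_k^2\lesssim\sum_ka_ke^{-cs_k}\lesssim\int_0^\infty e^{-cs}\,ds<\infty.\qquad\square$$

These estimates lead to our main result.

**Theorem 5.5.** *Assume* (A)*, and let $X_0$ be any stabilizing matrix. If $p\ge2$, then Algorithm* 1.1 *does not stop. Whenever it does not stop, the following statements hold, with constants depending on the equation and on the run.*

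(a) *If $p=0$, then $X_k\to X_+$ quadratically.*

(b) *If $p=1$, then $t_L=\inf_kt_k>0$, and*
$$\|\mathcal R(X_{k+1})\|_F\le(1-t_L/2)\|\mathcal R(X_k)\|_F,\qquad \|X_k-X_+\|\lesssim\|\mathcal R(X_k)\|_F^{1/2}.$$

(c) *If $p=2$, then $\|X_k-X_+\|=O(k^{-m})$ for every $m>0$.*

(d) *If $p\ge3$, then $t_k\to0$ and, for $k\ge1$,*
$$\|X_k-X_+\|\asymp k^{-1/(p-2)},\qquad \|\mathcal R(X_k)\|_F\asymp k^{-p/(p-2)}.$$

*Proof.* Suppose that $p\ge2$ and the algorithm stops at $X_{k+1}=X_+$. Then $t_k=2$ by Lemma 2.3, so $Y_k=2Z_k\ge0$. By (2.2), $A_+^TY_k+Y_kA_+=0$. Choose $\omega_0\in\Omega$ and an eigenvector $x$ of $A_+$ for $i\omega_0$ of the form $x=(A_+-i\omega_0I)z$. Then
$$x^*Y_kx=-x^*(A_+-i\omega_0I)^*Y_kz=0.$$
Hence $Y_kx=0$ and $A_kx=i\omega_0x$, which contradicts the stability of $A_k$.

If $p=0$, the operators $\mathcal L_k^{-1}$ are uniformly bounded by Theorem 2.4. Then $r_{k+1}\le f_k(1)^{1/2}=v_k\lesssim r_k^2$, and $\|Y_k\|\asymp r_k$ by (2.2). This proves (a).

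Whenever (3.7) holds, Lemmas 4.1 and 4.2 and (2.3) give the conclusions of (b). By Lemma 3.2, this proves (b) and reduces (c) and (d) to the case (3.8). We assume (3.8) from now on, and discard initial iterates as above. Lemmas 3.1, 5.1, 5.3 and 5.4, together with (2.4), give

$$\rho_k^{1/p}\lesssim\nu_k\asymp\|N_k\|\lesssim\rho_k^{1/p}e^{c\sigma_k},\qquad t_k\ge\frac{r_k}{5v_k}\gtrsim\rho_k^{1-2/p}e^{-c\sigma_k}. \tag{5.7}$$

We use two elementary facts, valid for each fixed $q>0$. First, $\sum_{j\ge k}t_j\rho_j^q\lesssim\rho_k^q$, because $t_j\rho_j^q\lesssim\rho_j^q-\rho_{j+1}^q$. Second, if $t_k\gtrsim\rho_k^q$, then
$$\rho_{k+1}^{-q}\ge\rho_k^{-q}(1+qt_k/2)\ge\rho_k^{-q}+c,$$
and so $\rho_k\lesssim k^{-1/q}$.

Let $p=2$. Since $\sigma_k=o(\log(1/\rho_k))$, (5.7) gives $t_k\gtrsim\rho_k^q$ for every $q>0$. Thus $\rho_k$ decays faster than every power of $1/k$. Also $\|N_k\|\lesssim\rho_k^{1/4}$, so $\|Y_k\|\le\sum_{j\ge k}t_j\|N_j\|\lesssim\rho_k^{1/4}$. This proves (c).

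Let $p\ge3$. Now $\{\sigma_k\}$ is bounded, so $r_k\asymp\rho_k$, and (5.7) gives $\rho_k\lesssim k^{-p/(p-2)}$. Moreover,
$$\rho_k^{1/p}\lesssim\nu_k\le\operatorname{tr}(DY_k)\lesssim\|Y_k\|\le\sum_{j\ge k}t_j\|N_j\|\lesssim\rho_k^{1/p}.$$

It remains to bound $\rho_k$ from below. Taking traces in (2.1) and using $t_jr_j\le2(r_j-r_{j+1})$, we find for every $l$ that
$$\sum_{j\ge l}t_j^2v_j\le\sum_{j\ge l}\big(\operatorname{tr}R_{j+1}-\operatorname{tr}R_j+t_j\operatorname{tr}R_j\big)\le3\sqrt n\,r_l .$$
For large $k$, let $l<k$ be the largest index with $\rho_l\ge2\rho_k$. Then $\rho_l\le4\rho_k$. Also $\sum_{j=l}^{k-1}t_j\ge1$, because $1-\frac12\sum_{j=l}^{k-1}t_j\le\rho_k/\rho_l\le\frac12$. Since $v_j\gtrsim\rho_k^{2/p}$ for $j<k$, the Cauchy–Schwarz inequality yields
$$1\le k\sum_{j=l}^{k-1}t_j^2\lesssim k\,r_l\,\rho_k^{-2/p}\lesssim k\,\rho_k^{1-2/p}.$$
Hence $\rho_k\asymp k^{-p/(p-2)}$, and (d) follows. □

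*Remark 5.1.* Linear convergence in (b) cannot be improved in general. Take $A=\operatorname{diag}(0,-1)$, $D=\operatorname{diag}(1,0)$ and $C=0$, so that $X_+=0$ and $p=1$. With $s=1-t/2$, a step from $\operatorname{diag}(x,y)$ with $x>0$ leads to $\operatorname{diag}(sx,(2s-1)y)$. The squared residual norm there is
$$s^4x^4+4(2s-1)^2y^2.$$
Let $s_0=\sqrt2-1$, so that $1-2s_0=s_0^2$. If $4y^2=s_0x^4$, this strictly convex function is minimized at $s_0$, and the new iterate satisfies the same relation. Thus $x$ is multiplied by exactly $\sqrt2-1$ in every step.

*Remark 5.2.* Every $p\ge1$ occurs. Take for $A$ the upper triangular nilpotent Jordan block of order $p$, with $D=e_pe_p^T$ and $C=0$, so that $X_+=0$. For $p=3$, every run on this equation has error of exact order $1/k$. Since $p/(p-2)\to1$, the residual bound $O(1/k)$ of Theorem 2.4 cannot be replaced by $O(k^{-\gamma})$ with a single $\gamma>1$ valid for all equations satisfying (A).

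*Remark 5.3.* For $p=2$, the proof gives at least linear convergence when (3.7) holds. We do not know whether (3.8) can occur for $p=2$.
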